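# A short proof of the local error estimate for the Neighbor-Gradient Single-Pass Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Neighbor-Gradient Single-Pass Method of Ho, Pak, Jo and Kim solves the anisotropic eikonal equation by updating each node in a direction computed from the gradient at a neighboring node. Their main theorem says that a suitable accepted neighbor exists and that the update has error $O(h^2)$. We prove it in a few lines by comparing the value function with one tangent plane. No comparison of gradients or of optimal directions is needed, and all constants are explicit. The original argument tacitly uses Taylor expansions with quadratic remainder at several points, and ours uses one of them. Two examples show that each part of the theorem is false if this tacit assumption is simply dropped.

## 1. Introduction

The least time $u(x)$ in which a vehicle starting at $x$ can leave a plane domain $\Omega$, when its speed $f$ depends on position and heading, solves the anisotropic eikonal equation

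$$\min_{a\in S_1}\{f(x,a)\,a\cdot\nabla u(x)\}=-1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

For such equations, the Ordered Upwind Method of Sethian and Vladimirsky [2, 3] accepts grid nodes one at a time and updates each candidate by searching a portion of the accepted front. Its convergence rate is studied in [4]. Alternatives include precomputed stencils [5] and narrow band iterations [6].

Ho, Pak, Jo and Kim [1] avoid the search. At a node $\bar x$, they take the gradient at an accepted neighbor $x_1$, choose

$$\hat a\in\arg\min_{a\in S_1}\{f(\bar x,a)\,a\cdot\nabla u(x_1)\}, \tag{1.2}$$

and follow $\hat a$ in a straight line to the front. Their main result, [1, Theorem 2.1], asserts that (i) the characteristic singles out such a neighbor, and (ii) the resulting value is accurate to $O(h^2)$, where $h$ is the grid diameter.

The only earlier proof we know is that of [1], which rests on seven lemmas. It compares the gradient along a characteristic, then between neighboring nodes, then compares $\hat a$ with the optimal direction, and finally compares the points where the two directions reach the front.

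We omit all these comparisons. Along the ray of direction $\hat a$, the tangent plane of $u$ at $x_1$ decreases at rate $1+O(h)$ per unit time. Hence $u$ decreases by the elapsed time, up to $O(h^2)$. But behind the front $u$ is never more than $O(h)$ below $u(\bar x)$. So the ray reaches the front in time $O(h)$, and the error there is $O(h^2)$.

The lower bound on the front is the idea behind a localization lemma of Sethian and Vladimirsky ([2]; see [3, Lemma 2]), which concerns the true characteristic. Comparison with a tangent plane is the usual consistency calculation for semi-Lagrangian schemes. Steering by a generalized gradient taken at a nearby point is familiar from feedback stabilization [7]. For part (i) we follow the interpolation argument of [1, Appendix, Lemma 4]. The simplification lies in part (ii).

The statement of [1, Theorem 2.1] lists no regularity hypothesis. Its proof, however, uses lemmas that assume differentiability at $\bar x$ and two neighbors, and there "differentiable" is used to mean that the Taylor remainder is quadratic (see the proofs of [1, Lemmas 2.1 and 2.2]). We bound the error by the Taylor remainder at $x_1$, whatever its order. Under the convention of [1], this gives the whole theorem.

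Section 2 contains the complete proof. Section 3 shows that the theorem fails without a regularity hypothesis, and Section 4 concludes. The Appendix treats semiconcave value functions and is not needed for the proof.

## 2. Anisotropic min-time problem and properties of the value function

### 2.1 Statement of problem

Let $\Omega\subset\mathbf R^2$ be bounded, open and convex, and let $S_1$ be the unit circle. The speed $f$ is continuous on $\overline\Omega\times S_1$ and satisfies

$$0<F_1\le f(x,a)\le F_2,\qquad |f(x,a)-f(y,a)|\le L\|x-y\|.$$

Put $\gamma=F_2/F_1$. A trajectory solves $y'=f(y,\alpha)\alpha$ for a measurable control $\alpha(t)\in S_1$. The value $u(x)$ is the infimum of the times at which trajectories from $x$ reach $\partial\Omega$. A *characteristic* for $x$ is a trajectory attaining this infimum.

We use three standard facts [8, Chapter IV].

- **(P1)** Along a characteristic, $u(y(t))=u(y(0))-t$. This is Bellman's principle.
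- **(P2)** $|u(x)-u(y)|\le\|x-y\|/F_1$, since the vehicle can travel along the segment joining $x$ and $y$.
- **(P3)** Equation (1.1) holds at every point of $\Omega$ where $u$ is differentiable.

Take a square grid of spacing $\Delta x$ in $\overline\Omega$ and put $h=\sqrt2\,\Delta x$. Write $N(x)$ for the four nearest neighbors of a node $x$, and $ND(x)$ for these together with the four diagonal neighbors.

Given a node $\bar x$, let $B=\{y\in\overline\Omega:\|y-\bar x\|\le2\gamma h\}$. At a point $z\in\Omega$ where $u$ is differentiable, define the tangent plane and its error by

$$\ell_z(y)=u(z)+\nabla u(z)\cdot(y-z),\qquad E(z)=\max_{y\in B}|u(y)-\ell_z(y)|.$$

The expansion used in [1] is

$$|u(y)-\ell_z(y)|\le K\|y-z\|^2\qquad(y\in B), \tag{2.1}$$

with $K$ independent of $h$. When $\|z-\bar x\|\le h$, it gives $E(z)\le9\gamma^2Kh^2$.

### 2.2 The properties of the value function

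Throughout this subsection, $\Gamma\subset\Omega$ is a simple closed curve, each point of which is at distance less than $h$ from some grid node inside $\Gamma$. The node $\bar x$ minimizes $u$ among the grid nodes inside $\Gamma$.

**Lemma 2.1.** *At every point on or inside $\Gamma$, we have $u\ge u(\bar x)-h/F_1$.*

*Proof.* On $\Gamma$ this follows from (P2) and the minimality of $\bar x$. Since $\Omega$ is convex, the inside of $\Gamma$ lies in $\Omega$. A trajectory from there to $\partial\Omega$ must therefore cross $\Gamma$, after which it needs time at least $\min_\Gamma u$. □

**Theorem 2.1.**

*(i) Suppose that a characteristic for $\bar x$ meets the segment $x_1x_2$ at $x_0$, where $x_1,x_2\in ND(\bar x)$ and $x_1\in N(x_2)$. If $2E(z)<\Delta x/F_2$ for some $z$, then at least one of $x_1,x_2$ lies on or outside $\Gamma$.*

*(ii) Let $x_1\in ND(\bar x)$ be any neighbor at which $u$ is differentiable, and let $\hat a$ be any minimizer in (1.2). Let $\hat x$ be the first point of $\Gamma$ on the half-line from $\bar x$ in the direction $\hat a$, and put*

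$$V(\bar x,\hat a)=u(\hat x)+\frac{\|\hat x-\bar x\|}{f(\bar x,\hat a)},\qquad \delta=2E(x_1)+\frac{2Lh^2}{F_1^2}.$$

*If $\delta<h/F_1$, then $|V(\bar x,\hat a)-u(\bar x)|\le\delta$.*

*In particular, suppose that (2.1) holds at $z=x_1$. Then both conclusions hold for all $h$ below a threshold depending only on $K,L,F_1,F_2$, and*

$$|V(\bar x,\hat a)-u(\bar x)|\le\Big(18\gamma^2K+\frac{2L}{F_1^2}\Big)h^2 .$$

*Proof.* (i) Since $\|x_0-\bar x\|\ge\Delta x$, (P1) gives $u(x_0)\le u(\bar x)-\Delta x/F_2$. The affine function $\ell_z$ attains its minimum over $x_1x_2$ at an endpoint $x_i$. Hence

$$u(x_i)\le\ell_z(x_0)+E(z)\le u(x_0)+2E(z)<u(\bar x).$$

By the minimality of $\bar x$, the node $x_i$ is not inside $\Gamma$.

(ii) Put $p=\nabla u(x_1)$, $v=f(\bar x,\hat a)\hat a$ and $y_t=\bar x+tv$. By (P2), $\|p\|\le1/F_1$. So replacing $\bar x$ by $x_1$ in $f(\bar x,a)\,a\cdot p$ changes its minimum over $a$ by at most $Lh/F_1$. The first minimum is $p\cdot v$, and the second is $-1$ by (P3). Thus

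$$|p\cdot v+1|\le Lh/F_1. \tag{2.2}$$

Let $\tau$ be the smaller of $2h/F_1$ and the first time at which $y_t\in\Gamma$. Then $y_\tau$ is on or inside $\Gamma$, and $y_\tau\in B$ because $\|v\|\le F_2$. Replacing $u$ by $\ell_{x_1}$ at $y_\tau$ and at $\bar x$, we get

$$|u(y_\tau)+\tau-u(\bar x)|\le2E(x_1)+\tau\,|p\cdot v+1|\le\delta. \tag{2.3}$$

Lemma 2.1 now yields

$$\tau\le u(\bar x)-u(y_\tau)+\delta\le h/F_1+\delta<2h/F_1 .$$

Therefore $y_\tau=\hat x$ and $u(y_\tau)+\tau=V(\bar x,\hat a)$, so (2.3) is the required estimate.

The last assertion follows from $E(x_1)\le9\gamma^2Kh^2$. □

*Remark 2.1.* In the algorithm, $\Gamma$ is the accepted front and $\hat x$ is its nearest intersection with the half-line, as in [1, Section 4.2]. Part (ii) applies to the node supplied by (i), and equally to any other neighbor. The constants do not depend on $\Gamma$, and the minimizer $\hat a$ need not be unique.

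*Remark 2.2.* Suppose that (1.2) is computed with an approximate gradient $g$, where $\|g-\nabla u(x_1)\|\le\kappa$. The bound in (2.2) then grows by at most $2F_2\kappa$, so (ii) holds with $\delta+4\gamma\kappa h$ in place of $\delta$. A first-order accurate gradient therefore preserves the $O(h^2)$ estimate.

## 3. Examples

We show that both parts of the theorem need a regularity hypothesis. Take $\bar x=0$, and use orthonormal coordinates $(\xi,\eta)$ whose $\xi$-axis points along the grid vector $(2,1)$. With $d=\Delta x/\sqrt5$, the nodes $\Delta x(1,0)$ and $\Delta x(1,1)$ become

$$x_1=(2d,-d),\qquad x_2=(3d,d).$$

In both examples the characteristic for $0$ runs along the positive $\xi$-axis, so it meets $x_1x_2$ at the midpoint.

### 3.1 Failure of (i) at a convex kink

Let $\Omega=(-2,1)\times(-1,1)$ and

$$1/f(x,a)=(1+4|\eta|)\,|a_\xi|+4|a_\eta| .$$

This speed satisfies the assumptions of Section 2.1. The travel time of a path is $\int(1+4|\eta|)\,|d\xi|+4\,|d\eta|$.

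Start from $(\alpha,\beta)$ with $0\le\alpha<1$ and $|\beta|\le1/4$. A path to the side $\xi=1$, along which $\min|\eta|=m$, takes time at least

$$(1+4m)(1-\alpha)+4(|\beta|-m)\ge(1-\alpha)(1+4|\beta|).$$

The path parallel to the $\xi$-axis attains the last value, which is at most $2$. Reaching any other side takes time at least $2$. Hence

$$u(\alpha,\beta)=(1-\alpha)(1+4|\beta|).$$

For $d<1/12$, both $u(x_1)$ and $u(x_2)$ exceed $u(0)=1$.

Let $\Gamma$ consist of the points at distance $\Delta x/4$ from the filled triangle with vertices $0,x_1,x_2$. These vertices are the only nodes inside $\Gamma$, and every point of $\Gamma$ is within $\Delta x/4+\Delta x/\sqrt2<h$ of one of them. So $\Gamma$ and $\bar x$ are as in Section 2.2, yet the conclusion of (i) fails for all small $h$.

This $u$ has a convex kink along $\eta=0$. Thus Lipschitz continuity of $f$ does not imply semiconcavity of $u$, contrary to [1, Appendix, Lemma 1].

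### 3.2 Failure of (ii) at a focal point

Ordinary differentiability is not enough for (ii), even when $u$ is concave. The example uses the classical loss of regularity at a conjugate point (compare [9]).

Let $f\equiv1$ and $\Omega=\{-2<\xi<1-\eta^2/2\}$. Then $u$ is the distance to $\partial\Omega$, which is concave. Near $0$ it is the distance to the parabola. The squared distance from $(\alpha,\beta)$ to the point $(1-s^2/2,\,s)$ is

$$(1-\alpha)^2+\beta^2+\tfrac14s^4+\alpha s^2-2\beta s. \tag{3.1}$$

For $\alpha\ge0$ this is strictly convex in $s$, with minimizer given by $s^3+2\alpha s=2\beta$. The nearest boundary point is then unique, so $u$ is differentiable at $(\alpha,\beta)$, and $-\nabla u$ has the direction $(1,s)$. In particular, $u$ is differentiable at $0$ and on $x_1x_2$, and $u(0)=1$.

Let $\Gamma$ be the circle of radius $r=\Delta x/2$ about $0$. It encloses only the node $0$, so $\Gamma$ and $\bar x$ are as in Section 2.2. At either of $x_1,x_2$, the minimizer satisfies $|s|\sim(2d)^{1/3}$ as $h\to0$. Using the gradient there gives

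$$\hat x=(\hat\alpha,\hat\beta)=\frac{r\,(1,s)}{\sqrt{1+s^2}},\qquad r-\hat\alpha\sim\tfrac12rs^2,\qquad \hat\beta=O(h^{4/3}).$$

Discarding the nonnegative terms $\beta^2$ and $\alpha s^2$ in (3.1) and minimizing, we find

$$u(\hat x)^2\ge(1-\hat\alpha)^2-\tfrac34|2\hat\beta|^{4/3}.$$

Consequently, for some $c>0$ and all small $h$,

$$V(0,\hat a)-u(0)=u(\hat x)+r-1\ge r-\hat\alpha-O(h^{16/9})\ge c\,h^{5/3}.$$

The error is not $O(h^2)$, whichever of the two neighbors is used.

## 4. Conclusion

The local error of the neighbor-gradient update is controlled by the error of one tangent plane. A single inequality, (2.3), both forces the half-line to reach the front quickly and estimates the value found there. This proves [1, Theorem 2.1] under a part of the regularity used in its original proof, and the examples show that this regularity cannot simply be omitted. Like that theorem, the result concerns one update with exact values. We make no claim about global convergence of the algorithm.

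## Appendix

When $u$ is semiconcave, part (i) needs no further hypothesis, and the expansion in part (ii) may be assumed at $\bar x$ instead of $x_1$.

**Lemma A.1.** *Suppose that $u-K\|\cdot\|^2$ is concave on a disc in $\Omega$ centered at $\bar x$, and that $h$ is small enough for $B$ to lie in its interior.*

*(a) The conclusion of Theorem 2.1(i) holds whenever $Kh^2<\Delta x/F_2$.*

*(b) If (2.1) holds at $\bar x$, then $E(z)\le132\gamma^2Kh^2$ for every $z\in ND(\bar x)$ at which $u$ is differentiable.*

*Proof.* (a) Concavity on $x_1x_2$ and (P1) give $\min_i u(x_i)\le u(x_0)+Kh^2<u(\bar x)$.

(b) Put $R=2\gamma h$ and $\rho=3KR^2$. On $B$ we have $|u-\ell_{\bar x}|\le\rho$ by (2.1), and $u\le\ell_z+\rho$ by concavity. So the affine function $w=\ell_z-\ell_{\bar x}+2\rho$ is nonnegative on $B$, and $w(z)\le3\rho$.

Nonnegativity gives $R\|\nabla w\|\le w(\bar x)$. Since $\|z-\bar x\|\le R/2$, it follows that $w\le2w(\bar x)\le4w(z)\le12\rho$ on $B$. Therefore $-\rho\le\ell_z-u\le11\rho$ on $B$. □

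By Alexandrov's theorem, a concave function has a second-order Taylor expansion almost everywhere [10, Section 6.4]. Hence, if $u$ is locally semiconcave, the $O(h^2)$ estimate holds at almost every fixed $\bar x$, on grids having $\bar x$ as a node, with a constant depending on $\bar x$. Section 3.2 shows that the exceptional set can be nonempty.
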